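# An exp(c√κ) Lower Bound for Deterministic First-Order Least Squares Methods on High-Dimensional Convex Programs With Equality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A program with equality constraints can be attacked by minimizing $M$, the squared norm of the gradient of its Lagrangian. We study linear constraints with orthonormal rows and objectives whose Hessians have eigenvalues in $[\kappa^{-1/2},\kappa^{1/2}]$, with no bound on third derivatives. The solution is then the only stationary point of $M$. We prove that, for large $\kappa$ and sufficiently high dimension, every deterministic method using only values and gradients of $M$ needs $\exp(c\sqrt\kappa)$ rounds of evaluations in the worst case to halve the residual. Conversely, $\exp(C\sqrt\kappa\log 2\kappa)$ rounds suffice in every dimension, if a round may contain a very large number of evaluations depending only on $\kappa$. Polynomially many evaluations suffice if the method is randomized, if there are no constraints, or if the constraints are suitably scaled down.

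## 1. Introduction

Sok (8) solves a program with equality constraints by gradient steps on the square sum $M=\|L_x\|^2+\|L_\lambda\|^2$, where $L$ is the Lagrangian. The argument there gives linear convergence near a regular solution. We ask whether a better step rule, or a better first-order method for $M$, can give a good global rate.

We take a favorable case: a strongly convex objective with condition number $\kappa$, and orthonormal linear constraints, scaled as in Section 2. Sok's Hessian and rank conditions then hold everywhere. As in (8), third derivatives exist but no bound on them is assumed. With direct access to the objective and the constraints, the accelerated projected gradient method reaches accuracy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ steps. For the square sum we prove the following.

- For each admissible step parameter, Sok's iteration diverges on a problem with six variables and two constraints, where $\kappa$ is an absolute constant (Theorem 3.1).
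- For large $\kappa$ and high dimension, every deterministic first-order method for $M$ can be forced to spend $\exp(c\sqrt\kappa)$ rounds before halving the residual (Theorem 4.1).
- For the number of rounds, though not necessarily of evaluations, the exponent $\sqrt\kappa$ is optimal up to a logarithmic factor (Theorem 5.1).

Gradient descent on $M$ is now called Hamiltonian gradient descent. Abernethy, Lai and Wibisono (1) obtained global linear rates for it, with steps that shrink as a bound on third derivatives grows. Yue, Fang and Lin (11) proved a lower bound for general Polyak–Łojasiewicz functions, and Yudin and Gasnikov (10) proved one for general nondegenerate systems. These two bounds are linear in a smoothness constant and do not address optimality systems of convex programs. We know of no earlier superpolynomial lower bound for the square sum of such a system.

The closest technique is that of Jordan et al. (6), who defeat deterministic methods for general Lipschitz functions by altering the function near each query. We borrow this device. In our setting, however, gradients cannot be prescribed freely. They must come from a positive definite Hessian, which must stay the same when a point $x$ is queried again with other multipliers. Without constraints, such alterations leave the cost polynomial (see the Appendix). The main new step is the construction of Section 3, which shows that with constraints they are enough to force an exponential cost.

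We also use polynomial duality as in Nemirovsky (7), and the classical resisting rotation as presented by Carmon et al. (2). Our polynomial estimate exploits a narrow gap in a spectrum. Chen et al. (3) study the effect of angular spectral gaps on linear solvers.

## 2. Problems with Linear Equality Constraints

Throughout, $R=\sqrt\kappa\ge1$, and $c,C$ denote positive absolute constants that may change from line to line. Let $\mathcal C(\kappa)$ be the class of problems

$$\text{minimize } f(x)\quad\text{subject to } Bx=b, \tag{2.1}$$

where $f\in C^3(\mathbb R^n)$, $B$ is an $m\times n$ matrix, and

$$R^{-1}I\preceq\nabla^2f(x)\preceq RI\ \text{ for all }x,\qquad BB^t=I.$$

Write $\nu=(x,\lambda)$ and $L=f(x)+\lambda^t(Bx-b)$. The residual, the square sum and the Jacobian of the residual are

$$Y=(r,s)=(\nabla f(x)+B^t\lambda,\ Bx-b),\qquad M=\|Y\|^2,\qquad A=\begin{bmatrix}\nabla^2f(x)&B^t\\ B&0\end{bmatrix}.$$

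Let $\bar\nu$ be the unique zero of $Y$, and put $v=AY=\frac12\nabla M$. With $\|\cdot\|_E$ the Frobenius norm, the iteration of (8) is

$$\nu^{(k+1)}=\nu^{(k)}-\frac{\alpha}{\|A(\nu^{(k)})\|_E^2}\,v(\nu^{(k)}),\qquad 0<\alpha<2. \tag{2.2}$$

A *query* at $\nu$ returns $M(\nu)$, $\nabla M(\nu)$ and $\|A(\nu)\|_E$. A *deterministic method of width $q$* knows $n$, $m$, $\kappa$ and which coordinates are multipliers. It learns about $f,B,b$ only through queries. In round 0 it queries $\nu=0$. In each later round it queries at most $q$ points, chosen by any function of the earlier answers.

Width one includes (2.2). It also includes line search, momentum, conjugate gradient and quasi-Newton methods applied to $M$.

**Lemma 2.1.** *Let $H$ be symmetric with spectrum in $[1/R,R]$, and form $A$ with $H$ in place of $\nabla^2f$. For any vector $Y=(r,s)$, put $Y^\sharp=(r+B^ts/R,\,-s+Br/R)$. Then*

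$$\|A\|\le2R,\quad \|Y^\sharp\|\le2\|Y\|,\quad \langle AY,Y^\sharp\rangle\ge\frac{\|Y\|^2}{2R},\quad \|AY\|\ge\frac{\|Y\|}{4R}.$$

**Proof.** The first two bounds follow from $\|B\|\le1$. Next,

$$\langle AY,Y^\sharp\rangle=r^tHr+\big(\langle Hr,B^ts\rangle+\|s\|^2+\|Br\|^2\big)/R,$$

and $|\langle Hr,B^ts\rangle|\le(R\,r^tHr+\|s\|^2)/2$. This gives the third bound, and the Schwarz inequality gives the fourth. ∎

Thus $A$ has condition number at most $8\kappa$ everywhere, and $\bar\nu$ is the only stationary point of $M$.

## 3. Derivation of the Hard Problem

Fix $\ell\ge8$, put $\theta=1/(4\ell)$, and let $W$ be a real $N\times N$ matrix with

$$W+W^t=4I,\qquad \|W\|\le\ell. \tag{3.1}$$

Then $W$ is normal and its eigenvalues have real part 2. Define

$$S=5\ell^2I-\tfrac14W^tW,\qquad T=S+W=5\ell^2I+\tfrac14W^2.$$

The matrix $S$ is symmetric, commutes with $W$, and has spectrum in $[\frac{19}4\ell^2,5\ell^2]$. The matrix $T$ is an even polynomial in $W$, which will be essential in Section 4.

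The variables are $x=(z,u,y)\in\mathbb R^{3N}$, and the constraint is $z=0$. With $\zeta=z-u+y$, define a quadratic form $Q$ by

$$2Q(x)=u^tSu+2u^ty+\|y\|^2+2\zeta^t(Tu+Wy)+23\ell^2\|\zeta\|^2.$$

On the subspace $X=\{x:\zeta=0\}$ we have $\nabla Q=(p_0,p_1,p_2)$, where

$$p_0=Tu+Wy,\qquad p_1=y-Wu-Wy,\qquad p_2=u+y+Tu+Wy. \tag{3.2}$$

**Lemma 3.1.** *There are an absolute constant $C_1$ and symmetric matrices $G(x)$, $x\in X$, with the following properties.*

*(a) The spectra of $\theta\nabla^2Q$ and $G(x)/\theta$ lie in $[2/(C_1\ell),\,C_1\ell/2]$.*

*(b) Suppose that an objective $F$ satisfies, at some $x\in X$,*

$$\nabla F(x)=\theta\nabla Q(x),\qquad \nabla^2F(x)=G(x)/\theta. \tag{3.3}$$

*Then, for the constraint $z=0$ and every multiplier $\lambda=\theta\xi$,*

$$v(x,\lambda)=\big(Su+u+\xi,\ \ Tu+u+\xi,\ \ Wu;\ \ \theta(Tu+Wy+\xi)\big). \tag{3.4}$$

*In particular, the $x$-part of $v$ lies in $X$.*

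**Proof.** Since $\|T\|\le6\ell^2$, the three mixed terms of $2Q$ are bounded in absolute value by

$$4\|u\|^2+\tfrac14\|y\|^2,\qquad 2\ell^2\|u\|^2+18\ell^2\|\zeta\|^2,\qquad \tfrac14\|y\|^2+4\ell^2\|\zeta\|^2.$$

Hence $2Q\ge\frac12(\|u\|^2+\|y\|^2+\|\zeta\|^2)\ge\|x\|^2/8$. Also $2Q\le C\ell^2\|x\|^2$. This proves (a) for $Q$.

Now fix $x\in X$ and put

$$p=(p_1,p_2),\qquad h=(u-y+Wu,\ Wu),\qquad \omega^2=\ell^2\|u\|^2+\|y\|^2.$$

Then $\|h\|\le3\omega$ and $\|p\|\le7\ell\omega$. Using $p_1+p_2=(I+S)u+2y$ and (3.1), we find

$$\langle p,h\rangle=\langle p_1+p_2,Wu\rangle+\langle p_1,u-y\rangle=2u^tSu+\|y\|^2+y^t(4W-3I)u.$$

As $\|4W-3I\|\le4\ell$, the last term is at least $-\frac12\|y\|^2-8\ell^2\|u\|^2$. Therefore $\langle p,h\rangle\ge\omega^2/2$.

Let $\mu=1/(196\ell^2)$ and $e=h-\mu p$. Then $\langle e,p\rangle\ge\omega^2/4$ and $\|e\|\le4\omega$. Set

$$\Sigma=\mu I+\frac{ee^t}{\langle e,p\rangle},$$

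or $\Sigma=I$ if $\omega=0$. In both cases $\Sigma p=h$ and $\mu I\preceq\Sigma\preceq65I$. Let $G(x)$ be the matrix of the quadratic form

$$(z',u',y')\mapsto\|z'+u'\|^2+\langle (u',y'),\Sigma(u',y')\rangle.$$

Its spectrum lies in $[\mu/3,67]$, which completes (a).

For (b), we have $r=\theta(p_0+\xi,p_1,p_2)$ and $s=z=u-y$. Put $a=p_0+p_1+\xi=Su+y+\xi$. The $x$-part of $v$ is

$$G(x)r/\theta+(z,0,0)=(a+z,\ a+h_1,\ h_2),$$

and its $\lambda$-part is $\theta(p_0+\xi)$. This is (3.4). ∎

**Lemma 3.2.** *Let $x_i\in X$ be the centers of a locally finite family of disjoint closed balls, of radii $\rho_i$, which avoid 0. There is a $C^\infty$ function $F$ which equals $\theta Q$ outside the balls, satisfies (3.3) at every $x_i$, and has all Hessian eigenvalues in $[1/(C_1\ell),C_1\ell]$. On the $i$-th ball its third derivative is at most $C(\ell)/\rho_i$.*

**Proof.** Take a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. Let $0<\varepsilon\le1$. On the $i$-th ball, with $e=x-x_i$, add to $\theta Q$ the term

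$$\tfrac12\psi(e)\,e^tD_ie,\qquad \psi(e)=\chi\big(\varepsilon\log(\|e\|/\rho_i)\big),\qquad D_i=G(x_i)/\theta-\theta\nabla^2Q.$$

Here $\psi=1$ near $e=0$, so $F$ is smooth and (3.3) holds. Moreover $\|\nabla\psi\|\le C\varepsilon/\|e\|$ and $\|\nabla^2\psi\|\le C\varepsilon/\|e\|^2$. Thus $\nabla^2F$ differs by at most $C\varepsilon\ell$ from the convex combination

$$(1-\psi)\theta\nabla^2Q+\psi\,G(x_i)/\theta.$$

A small $\varepsilon$, depending only on $\ell$, gives the Hessian bounds. The bound on the third derivative follows by scaling $e$ by $\rho_i$. ∎

The problem of minimizing $F$ subject to $z=0$ belongs to $\mathcal C(C_1^2\ell^2)$, and its solution is $\bar\nu=0$. The smallest case already shows that the convergence of (2.2) is not global.

**Theorem 3.1.** *There is an absolute constant $\kappa_1$ with the following property. For every $\alpha\in(0,2)$, some $C^\infty$ problem in $\mathcal C(\kappa_1)$, with $n=6$, $m=2$ and third derivative at most $C/\alpha$, has an orbit of (2.2) satisfying*

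$$\|\nu^{(0)}-\bar\nu\|=1,\qquad \|\nu^{(k)}-\bar\nu\|\ge(1+c\alpha)^k.$$

**Proof.** Take $\ell=8$ and $N=2$. Identify $\mathbb R^2$ with $\mathbb C$, and let $W$ be multiplication by $w=2+3i$. Then $T$ is multiplication by a number $\tau$. In the coordinates $(u,y,\xi)$ on $X\times\mathbb R^2$, the map (3.4) has the matrix

$$Z=\begin{bmatrix}\tau+1&0&1\\ w&0&0\\ \tau&w&1\end{bmatrix}.$$

Its determinant is $w^2=-5+12i$, and its principal $2\times2$ minors sum to 1. Hence $\operatorname{tr}Z^{-1}=w^{-2}$ has negative real part. Some eigenvalue $\sigma$ of $Z$ therefore has negative real part.

Let $\nu^{(0)}$ be a corresponding eigenvector of norm one. Its $x$-part is nonzero, by the first row of $Z$. Define

$$\nu^{(k+1)}=(1-\eta_k\sigma)\nu^{(k)},\qquad \eta_k=\frac{\alpha}{\|G(x^{(k)})/\theta\|_E^2+4}.$$

The denominators are bounded by an absolute constant, so $|1-\eta_k\sigma|\ge1+c\alpha$ for some $c\le1$. The balls of radius $c\alpha\|x^{(0)}\|/3$ about the points $x^{(k)}$ are thus disjoint and locally finite, and they avoid 0. Apply Lemma 3.2 to them. By (3.4), our sequence is an orbit of (2.2) for the resulting problem. ∎

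## 4. Theoretical Basis of the Lower Bound

**Theorem 4.1.** *There are absolute constants $c>0$ and $\kappa_0$ such that the following holds. Let*

$$\kappa\ge\kappa_0,\qquad K=\lfloor e^{c\sqrt\kappa}\rfloor,\qquad q\ge1,\qquad m\ge22qK,\qquad n=2m.$$

*For every deterministic method of width $q$, there is a $C^\infty$ problem in $\mathcal C(\kappa)$, of these dimensions, on which every point $\nu$ queried in rounds $0,\dots,K$ satisfies*

$$\|Y(\nu)\|>\tfrac12\|Y(0)\|,\qquad \|\nu-\bar\nu\|>\tfrac12\|\bar\nu\|.$$

The proof rests on Lemmas 4.1 and 4.2. The first chooses $W$, and the second describes what repeated use of (3.4) can reach.

**Lemma 4.1.** *Let $\ell\ge8$ and $1\le K\le e^{\pi\ell/16}/24$. There are a matrix $W$ satisfying (3.1), of size $N\le2K+4$, and a unit vector $y_0$ such that*

$$\|P(W)y_0\|^2\ge\tfrac12P(0)^2$$

*for every real even polynomial $P$ of degree at most $2K$.*

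**Proof.** Let $\Gamma=\{2+it:|t|\le\ell/2\}$. Suppose first that $|P|\le1$ on $\Gamma$. Since $P$ is even, $|P|\le1$ on both vertical sides of the rectangle

$$|\operatorname{Re}w|\le2,\qquad |\operatorname{Im}w|\le\ell/2.$$

Bernstein's lemma states that a polynomial of degree at most $D$, bounded by 1 on $[-1,1]$, has modulus at most $(|\tau|+\sqrt{|\tau|^2+1})^D$ at any $\tau\in\mathbb C$. Apply it with $\tau=2(w-2)/(i\ell)$. On the rectangle $|\tau|^2\le2$, so $|P|\le4^{2K}$ there.

The harmonic function

$$4K\,\frac{\cos(\pi\operatorname{Re}w/8)\cosh(\pi\operatorname{Im}w/8)}{\cosh(\pi\ell/16)}$$

is nonnegative on the vertical sides. On the horizontal sides it is at least $2\sqrt2K\ge2K\log4$. By the maximum principle for $\log|P|$,

$$\log|P(0)|\le8Ke^{-\pi\ell/16}\le\tfrac13<\log\sqrt2.$$

Thus $|P(0)|\le\sqrt2\max_\Gamma|P|$ on the whole $(K+1)$-dimensional space of polynomials considered.

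By separation, the functional $P\mapsto P(0)/\sqrt2$ lies in the convex hull of the compact set of functionals $P\mapsto\operatorname{Re}(e^{i\phi}P(w))$, where $\phi\in\mathbb R$ and $w\in\Gamma$. Carathéodory's theorem and the Schwarz inequality give at most $K+2$ points $w_j=2+it_j\in\Gamma$ and weights $a_j\ge0$, with sum 1, such that for all these $P$,

$$\tfrac12P(0)^2\le\sum_ja_j|P(w_j)|^2.$$

Let $W$ be the direct sum of the blocks $\begin{bmatrix}2&-t_j\\ t_j&2\end{bmatrix}$, and let $y_0$ have the blocks $(\sqrt{a_j},0)$. The last sum is then $\|P(W)y_0\|^2$. ∎

With this $W$, put $x_0=(-y_0,0,y_0)\in X$. Define increasing subspaces by $O_0=\{0\}$ and

$$O_j=\operatorname{span}\{Wy_0,W^3y_0,\dots,W^{2j-1}y_0\},\qquad X_j=\{(u-y,u,y):u\in O_j,\ y\in WO_j\}.$$

At a point where (3.3) holds, the square sum of the problem of Section 3 is

$$M_0(x,\theta\xi)=\theta^2\big(\|p_0+\xi\|^2+\|p\|^2\big)+\|z\|^2. \tag{4.1}$$

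**Lemma 4.2.** *Let $x\in x_0+X_j$ and $\lambda\in O_j$, where $j\le K$. Then the vector (3.4) lies in $X_{j+1}\times O_{j+1}$, and*

$$\|x\|^2\ge\tfrac34,\qquad M_0(x,\lambda)\ge\tfrac25.$$

*Moreover, $\|x_0\|^2=2$ and $M_0(x_0,0)\le\frac54$.*

**Proof.** We have $u,\xi\in O_j$ and $y\in y_0+WO_j$. Since $T=5\ell^2I+W^2/4$, both $Tu$ and $Wy$ lie in $O_{j+1}$. Also $Wu\in WO_j$. Together with Lemma 3.1(b), this proves the first assertion.

Next, $y=P(W)y_0$ for an even polynomial $P$ of degree at most $2j$ with $P(0)=1$. So $\|y\|^2\ge\frac12$, and

$$\|x\|^2=\|u-y\|^2+\|u\|^2+\|y\|^2\ge\tfrac32\|y\|^2\ge\tfrac34.$$

By (3.2), $(3I+S)u=p_1+p_2+2z$. Hence $\|u\|\le(\sqrt2\|p\|+2\|z\|)/(4\ell^2)$, and

$$\|y\|\le\|z\|+\|u\|\le1.01\|z\|+0.18\,\theta\|p\|.$$

It follows that $\|y\|^2\le1.1M_0$, so $M_0\ge\frac25$. Finally,

$$M_0(x_0,0)=1+\theta^2(3\|Wy_0\|^2+2)\le\tfrac54.\qquad∎$$

**Proof of Theorem 4.1.** Put $\ell=R/C_1$. For suitable $c$ and $\kappa_0$, Lemma 4.1 applies. We hide the problem of Section 3 inside a larger one.

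*The larger problem.* Write its variable as $(x',x'')\in\mathbb R^m\times\mathbb R^m$. Let $U:\mathbb R^{3N}\to\mathbb R^m$ and $V:\mathbb R^N\to\mathbb R^m$ be linear isometries, to be chosen. Put

$$x=(z,u,y)=x_0+U^tx'',\qquad \Pi_U=I-UU^t,\qquad \Pi_V=I-VV^t.$$

For a function $F$ from Lemma 3.2, consider

$$\text{minimize } F(x)+\tfrac12\|x'\|^2+\tfrac12\|\Pi_Ux''\|^2\quad\text{subject to } \Pi_Vx'+Vz=0. \tag{4.2}$$

Its constraint matrix satisfies $BB^t=\Pi_V+VV^t=I$, so the problem lies in $\mathcal C(\kappa)$. Its solution is $x'=0$, $x''=-Ux_0$, $\lambda=0$.

Let $M_F$ be the square sum for minimizing $F$ subject to $z=0$. For (4.2) we have

$$\begin{aligned}M&=M_F(x,V^t\lambda)+\|x'+\Pi_V\lambda\|^2+\|\Pi_Ux''\|^2+\|\Pi_Vx'\|^2,\\ \|A\|_E^2&=\|\nabla^2F(x)\|_E^2+4m-3N.\end{aligned} \tag{4.3}$$

*Choice of $U$ and $V$.* Before round $j$, the map $U$ has been fixed on $X_j$ and $V$ on $O_j$. After the method names the points of round $j$, extend $U$ to $X_{j+1}$ and $V$ to $O_{j+1}$. After round $K$, extend both to their full domains. Every extension obeys two rules:

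1. New orthonormal columns of $U$ are orthogonal to all vectors $x''$ queried so far.
2. New orthonormal columns of $V$ are orthogonal to all vectors $x'$ and $\lambda$ queried so far.

There is room for this, since $m\ge3N+2q(K+1)$.

For a query of round $j$, these rules ensure that $U^tx''\in X_j$ and $V^tx',V^t\lambda\in O_j$. These vectors, and also $\Pi_Ux''$, $\Pi_Vx'$ and $\Pi_V\lambda$, do not depend on later extensions.

Answer the query from (4.3) as if (3.3) held at $x$. That is, use (4.1) for $M_F$, (3.4) for $\frac12\nabla M_F$, and $G(x)/\theta$ for $\nabla^2F$. By Lemma 4.2, this requires $U$ only on $X_{j+1}$ and $V$ only on $O_{j+1}$. The answer is therefore well defined.

*Choice of $F$.* The rounds produce finitely many distinct points $x\in X$, all nonzero by Lemma 4.2. Apply Lemma 3.2 to small disjoint balls about them. Every answer given is then the true answer for (4.2). This includes repeated queries at the same $x$, since $G(x)$ does not depend on the multiplier. The method is deterministic, so on (4.2) it makes exactly the queries considered.

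For each of them, (4.3) and Lemma 4.2 give

$$M(\nu)\ge\tfrac25>\tfrac5{16}\ge\tfrac14M(0),\qquad \|\nu-\bar\nu\|^2\ge\|x\|^2\ge\tfrac34>\tfrac14\|\bar\nu\|^2.\qquad∎$$

Multiplying the objective and the constraints by $\beta>0$ only rescales the answers. Hence Theorem 4.1 also holds for $BB^t=\beta^2I$ and Hessian eigenvalues in $[\mu_1,\mu_2]$, with $\sqrt\kappa$ replaced by $\min(\mu_2/\beta,\ \beta/\mu_1)$.

## 5. Theoretical Basis of the Upper Bound

For general Lipschitz functions, the deterministic lower bound of (6) grows without limit with the dimension. The following algorithm shows that this cannot happen for $\mathcal C(\kappa)$. It is not intended for practical use.

**Algorithm**

Step 1. Query 0 and put $\rho=\|Y(0)\|$. Stop if $\rho=0$. Otherwise put $\delta=\rho/(64R^3)$ and $j=1$.

Step 2. Let $E_j$ be the span of all gradients received so far. In one round, query a maximal $\delta$-separated subset of the ball $\{\nu\in E_j:\|\nu\|\le4R\rho\}$.

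Step 3. Stop if some queried point has $M\le\rho^2/4$. Otherwise increase $j$ by one and return to Step 2.

**Theorem 5.1.** *On every problem in $\mathcal C(\kappa)$, the algorithm stops within $\exp(C\sqrt\kappa\log2\kappa)$ rounds. Its width is bounded by a function of $\kappa$ alone.*

The proof uses three lemmas. Put $\Phi(\nu)=Y(\nu)^\sharp$, which is $4R$-Lipschitz by Lemma 2.1. Write

$$\Phi=(\nabla f,0)+\Psi,\qquad \Psi=(B^t\lambda+B^ts/R,\ -s+Br/R),$$

and define

$$d(\nu,\nu')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle+\tfrac12\langle\Psi(\nu)-\Psi(\nu'),\nu-\nu'\rangle.$$

**Lemma 5.1.** *The map $\Psi$ is 3-Lipschitz, and*

$$\frac{\|\nu-\nu'\|^2}{4R}\le d(\nu,\nu')\le2R\|\nu-\nu'\|^2.$$

**Proof.** Put $g=\nabla f(x)-\nabla f(x')$. The two components of $\Psi(\nu)-\Psi(\nu')$ have norms at most $\|x-x'\|+\|\lambda-\lambda'\|$ and $2\|x-x'\|+\|\lambda-\lambda'\|$. This gives the Lipschitz bound, and with it the upper bound on $d$. Further,

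$$\begin{aligned}R\langle\Psi(\nu)-\Psi(\nu'),\nu-\nu'\rangle&=\|B(x-x')\|^2+\langle Bg,\lambda-\lambda'\rangle+\|\lambda-\lambda'\|^2\\ &\ge\tfrac12\big(\|\lambda-\lambda'\|^2-\|g\|^2\big).\end{aligned}$$

By the standard inequalities for smooth strongly convex functions, the sum of the first three terms of $d$ is at least $\|x-x'\|^2/(2R)$ and at least $\|g\|^2/(2R)$. It is thus at least their average, and the lower bound follows. ∎

Adding $d(\nu,\nu')$ and $d(\nu',\nu)$ shows that $\Phi$ is strongly monotone with constant $1/(2R)$. So there is a unique $\nu_j\in E_j$ with

$$\Phi(\nu_j)\perp E_j. \tag{5.1}$$

Strong monotonicity also gives $\|\nu_j\|\le2R\|\Phi(0)\|\le4R\rho$. These points are used only in the analysis.

**Lemma 5.2.** *If the algorithm does not stop in rounds $1,\dots,J$, then $\|\nu_j-\nu_k\|>\delta$ for $j<k\le J$.*

**Proof.** Some query $\nu'$ of round $j$ lies within $\delta$ of $\nu_j$, and $\|Y(\nu')\|>\rho/2$. By Lemma 2.1, the unit vector $e=v(\nu')/\|v(\nu')\|$ satisfies

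$$\langle e,\Phi(\nu')\rangle\ge\frac{\|Y(\nu')\|}{4R^2}>\frac{\rho}{8R^2}.$$

But $e\in E_k$, so $\langle e,\Phi(\nu_k)\rangle=0$. Hence $\|\nu'-\nu_k\|>\rho/(32R^3)=2\delta$. ∎

The next lemma is a nonlinear counterpart of the growth estimates for bases due to Gurarii and Gurarii (4).

**Lemma 5.3.** *For any $\Delta>0$, a subfamily of the $\nu_j$ whose pairwise distances lie in $(\Delta/4,\Delta]$ has at most $e^{CR}$ members.*

**Proof.** Number the members $\nu_1,\dots,\nu_{t_0}$ in their original order, and write $f_i,\Psi_i$ for the values at $\nu_i$. For $i<j$, (5.1) gives $\langle\Phi(\nu_j),\nu_i-\nu_j\rangle=0$. Therefore

$$d(\nu_i,\nu_j)=f_i-f_j+\tfrac12\langle\Psi_i+\Psi_j,\nu_i-\nu_j\rangle.$$

Put $b_i=\nu_i-\nu_1$, $c_i=\Psi_i-\Psi_1$ and $a_i=f_i+\langle\Psi_1,b_i\rangle+\frac12\langle c_i,b_i\rangle$. Then $\|b_i\|\le\Delta$, $\|c_i\|\le3\Delta$, and

$$d(\nu_i,\nu_j)=a_i-a_j+\tfrac12\big(\langle c_j,b_i\rangle-\langle c_i,b_j\rangle\big)\qquad(i<j). \tag{5.2}$$

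Taking $i=1$ shows that $0\le a_1-a_j\le2R\Delta^2$. So there are $t\ge t_0/(3R)$ indices whose $a_i$ lie in one interval of length $\Delta^2$. Keep these indices, with their values $a_i,b_i,c_i$, and renumber them $1,\dots,t$ in order.

Divide (5.2) by $j-i$ and sum over $i<j$. For each $k$, the sum $\sum_i(a_i-a_{i+k})$ is the sum of the first $k$ values minus that of the last $k$, so it is at most $k\Delta^2$. The terms $a_i-a_j$ thus contribute at most $t\Delta^2$.

For the remaining terms we use Hilbert's inequality (5): the matrix with entries $1/(j-i)$ off the diagonal and 0 on it has norm at most $\pi$. Applied in each coordinate, it gives

$$\Big|\sum_{i\ne j}\frac{\langle c_j,b_i\rangle}{j-i}\Big|\le\pi\Big(\sum\|c_j\|^2\Big)^{1/2}\Big(\sum\|b_i\|^2\Big)^{1/2}\le3\pi t\Delta^2.$$

On the other hand, $d(\nu_i,\nu_j)\ge\Delta^2/(64R)$ by Lemma 5.1. Consequently

$$\frac{\Delta^2}{64R}\,t(\log t-1)\le\sum_{i<j}\frac{d(\nu_i,\nu_j)}{j-i}\le6t\Delta^2.$$

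Thus $t_0\le3Re^{384R+1}$. ∎

**Proof of Theorem 5.1.** Suppose that rounds $1,\dots,J$ all fail. In any subset of $\{\nu_1,\dots,\nu_J\}$ of diameter at most $\Delta$, choose a maximal family with pairwise distances greater than $\Delta/4$. By Lemma 5.3, this splits the subset into at most $e^{CR}$ parts of diameter at most $\Delta/2$.

Start with $\Delta=8R\rho$ and split $\lceil\log_2(512R^4)\rceil$ times. The final parts have diameter at most $\delta$, so each contains a single $\nu_j$ by Lemma 5.2. Hence $J\le\exp(CR\log2R)$.

By a volume comparison, round $j$ contains at most $(1+512R^4)^{\dim E_j}$ queries. Each query adds at most one dimension to the span. Induction over the rounds now bounds the width in terms of $\kappa$ alone. ∎

## 6. Conclusion

On the class $\mathcal C(\kappa)$ with $\kappa$ large, consider deterministic first-order methods for $M$ whose width is independent of the dimension. The optimal worst-case number of rounds needed to halve the residual lies between $\exp(c\sqrt\kappa)$ and $\exp(C\sqrt\kappa\log\kappa)$. So no such method turns the local theorem of (8) into a global bound that is polynomial in $\kappa$ and independent of the dimension and of third derivatives.

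Theorem 4.1 gives no bound on the third derivatives of its hard problem. We have not removed the logarithm between the two bounds. We also leave open the optimal total number of evaluations, for which Theorem 5.1 gives only a finite bound. The Appendix shows that the lower bound cannot be extended to randomized methods, to unconstrained problems, or to every scaling of the constraints.

## References

1. Abernethy J., Lai K.A. and Wibisono A., "Last-Iterate Convergence Rates for Min-Max Optimization," arXiv:1906.02027 (2019).
2. Carmon Y., Duchi J.C., Hinder O. and Sidford A., "Lower Bounds for Finding Stationary Points I," Math. Prog., Vol. 184, pp. 71–120 (2020).
3. Chen C., Epperly E.N.W., Mahoney M.W., Meyer R.A. and Urschel J., "A New Angle on Matrix-Vector Complexity," arXiv:2611.31955 (2026).
4. Gurarii V.I. and Gurarii N.I., "On Bases in Uniformly Convex and Uniformly Smooth Banach Spaces," Izv. Akad. Nauk SSSR Ser. Mat., Vol. 35, pp. 210–215 (1971).
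5. Hardy G.H., Littlewood J.E. and Pólya G., Inequalities, Cambridge University Press (1934).
6. Jordan M.I., Kornowski G., Lin T., Shamir O. and Zampetakis M., "Deterministic Nonsmooth Nonconvex Optimization," arXiv:2302.08300 (2023).
7. Nemirovsky A.S., "Information-Based Complexity of Linear Operator Equations," J. Complexity, Vol. 8, pp. 153–175 (1992).
8. Sok Y.U., "A Least Squares Iterative Method for Solving Nonlinear Programming Problems with Equality Constraints," J. Military Operations Research Society of Korea, Vol. 13, No. 1 (1987).
9. Yang J., Kiyavash N. and He N., "Global Convergence and Variance Reduction for a Class of Nonconvex-Nonconcave Minimax Problems," NeurIPS (2020).
10. Yudin N. and Gasnikov A., "Optimal Gauss–Newton Methods: Lower Complexity Bounds and Matching Algorithms for Nonlinear Systems," arXiv:2612.00355 (2026).
11. Yue P., Fang C. and Lin Z., "On the Lower Bound of Minimizing Polyak-Łojasiewicz Functions," arXiv:2212.13551 (2022).
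12. Zhang J., Lin H., Jegelka S., Sra S. and Jadbabaie A., "Complexity of Finding Stationary Points of Nonconvex Nonsmooth Functions," ICML (2020).

## Appendix (Cases with Polynomial Cost)

The first proposition applies the sampling method of Zhang et al. (12). With Theorem 4.1, it separates deterministic from randomized methods on $\mathcal C(\kappa)$.

**Proposition A.1.** *A randomized method halves the residual on every problem in $\mathcal C(\kappa)$ with $O(\kappa^4\log2\kappa)$ queries in expectation.*

**Proof.** At the current point $\nu$, put $\rho=\|Y(\nu)\|>0$ and $\delta=\rho/(32R^3)$. If $\|\nu'-\nu\|\le\delta$, then $v(\nu')$ differs from $A(\nu')Y(\nu)$ by at most $\rho/(8R)$. The matrices covered by Lemma 2.1 form a convex set. Hence every convex combination $p$ of such vectors $v(\nu')$ satisfies

$$\rho/(8R)\le\|p\|\le3R\rho. \tag{A.1}$$

Start with $p=v(\nu)$ and try $\nu^+=\nu-\delta p/\|p\|$. Accept it if $M(\nu^+)\le M(\nu)-\delta\|p\|$. Otherwise draw $\nu'$ uniformly from the segment $[\nu,\nu^+]$, and try again with

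$$p^+=(1-\gamma)p+\gamma v(\nu'),\qquad \gamma=1/(4608R^4).$$

After a rejection, integration along the segment gives $\mathbb E\langle v(\nu'),p\rangle<\|p\|^2/2$. Therefore

$$\mathbb E\|p^+\|^2\le(1-\gamma)\|p\|^2+36\gamma^2R^2\rho^2\le(1-\gamma/2)\|p\|^2.$$

By Jensen's inequality, each rejection lowers $\log\|p\|^2$ by at least $\gamma/2$ in conditional expectation. By (A.1), the expected number of rejections before an acceptance is $O(R^4\log2R)$. Each acceptance multiplies $M$ by at most $1-1/(256R^4)$, so $O(R^4)$ acceptances suffice. ∎

The second proposition uses a variant of the primal-dual potential of (9).

**Proposition A.2.** *Take a problem in $\mathcal C(\kappa)$, multiply its constraints by $\beta=1/(3R)$, and form $M$ and $v$ for the rescaled problem. From every starting point, the iteration $\nu^{(k+1)}=\nu^{(k)}-v(\nu^{(k)})/(36\kappa)$ satisfies*

$$M(\nu^{(k)})\le20\kappa^2(1-c\kappa^{-4})^kM(\nu^{(0)}).$$

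*This includes problems without constraints, for which the rescaling changes nothing.*

**Proof.** Now $BB^t=\beta^2I$. Let $\varphi(\lambda)=\min_xL(x,\lambda)$ and $s^*=\nabla\varphi(\lambda)$. The spectrum of $-\nabla^2\varphi$ lies in $[\beta^2/R,\beta^2R]$, and strong convexity gives $\|s-s^*\|\le\beta R\|r\|$. Put

$$\mathcal E=(L-\varphi)+(\max\varphi-\varphi)+\|s\|^2/(2R).$$

The first term lies between $\|r\|^2/(2R)$ and $R\|r\|^2/2$. The second lies between 0 and $R\|s^*\|^2/(2\beta^2)$. Hence

$$M/(2R)\le\mathcal E\le10R^3M. \tag{A.2}$$

The gradient $\nabla\mathcal E=(r+B^ts/R,\ s-2s^*)$ is $3R$-Lipschitz. With $H=\nabla^2f(x)$,

$$\langle\nabla\mathcal E,v\rangle=r^tHr+2\langle s-s^*,Br\rangle+\big(\langle B^ts,Hr\rangle+\beta^2\|s\|^2\big)/R.$$

The second term is at least $-\frac29r^tHr$. The third is at least $-\frac12r^tHr+\beta^2\|s\|^2/(2R)$. Thus

$$\langle\nabla\mathcal E,v\rangle\ge D:=\tfrac14r^tHr+\frac{\beta^2\|s\|^2}{2R}\ge\frac{M}{18R^3}.$$

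Also $\|v\|^2\le3R\,r^tHr+2\beta^2\|s\|^2\le12RD$. A step with $\eta=1/(36R^2)$ therefore lowers $\mathcal E$ by at least

$$\eta D-18R^2\eta^2D=\eta D/2\ge c\,\mathcal E/R^8.$$

The assertion follows from (A.2). ∎
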